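\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}

\title{Adaptive Machine Unlearning by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data deletion guarantee proved for a fixed sequence of requests can fail when the requests respond to what the learner publishes. Gupta, Jung, Neel, Roth, Sharifi-Malvajerdi and Waites showed that the guarantee survives if the published information is differentially private in the learner's random seeds. Their proof rests on the max-information theorem for approximate differential privacy, whose own proof is a substantial martingale argument. We give a short proof of their theorem from the definitions. It applies differential privacy one seed at a time and completes a square. It uses no likelihood ratios and no concentration inequality. It also removes the theorem's restrictions on the privacy parameters and gives explicit constants.
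\end{abstract}

\section{Introduction}

When a person withdraws her data from an organization, removing it from a database is the easy part. Models trained on the data may still reveal it, and retraining them after every request is expensive. \emph{Machine unlearning} asks for a cheaper update whose result is distributed almost as if the model had been retrained.

Many unlearning algorithms make random choices at training time, such as an assignment of data points to shards, and keep those choices afterwards. They are correct when the requests are independent of the choices. But people can look at a model's predictions before deciding to leave, and then the requests carry information about the algorithm's randomness. Gupta et al.~\cite{GJNRSW21} showed that such \emph{adaptive} requests break existing algorithms. Their main theorem gives a general remedy: if everything published is differentially private in the random seeds, a nonadaptive guarantee implies an adaptive one.

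Nearly all of the work behind that theorem lies in a result it imports, the max-information bound of Rogers, Roth, Smith and Thakkar~\cite{RRST16}. In this paper we prove the whole theorem, including a replacement for that bound, by an elementary argument.

\subsection{Main Results}

Let $r$ consist of $m$ independent seeds, let $U$ be the output of an $(\epsilon,\delta)$-differentially private algorithm run on $r$, and let $r'$ be a fresh copy of $r$. The proof has two steps.
\begin{enumerate}
\item For every event $S$ (Lemma~\ref{lem:main}),
\[
\Pr[(r,U)\in S]\;\le\;(\cosh\epsilon)^m\sqrt{\Pr[(r',U)\in S]}+2m\delta .
\]
This comes from a telescoping sum with one term per seed.
\item We take $U$ to be the update sequence and $S$ to be the event that witnesses a failure of unlearning. This gives the reduction of \cite[Theorem 3.1]{GJNRSW21} (our Theorem~\ref{thm:main}).
\end{enumerate}
The loss in the reduction is governed by two numbers $\epsilon'$ and $\delta'$, which compare as follows.
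\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
 & $\epsilon'$ & $\delta'$ & Range\\
\hline
Gupta et al. & $O(\epsilon^2m+m\sqrt{\delta/\epsilon})$ & $e^{-\epsilon^2m}+O(m\sqrt{\delta/\epsilon})$ & $0<\delta<\epsilon\le 1/2$\\
This paper & $2\epsilon^2m$ & $e^{-\epsilon^2m}+2m\delta$ & $\epsilon,\delta\ge0$\\
\hline
\end{tabular}
\end{center}
In their range $\delta\le\sqrt{\delta/\epsilon}$, so the second row implies the first. The complete proof is Appendix~\ref{app:proof}, which relies on none of the results discussed next.

\subsection{Related Work}

Machine unlearning goes back to Cao and Yang~\cite{CY15}, and its distributional formulation to Ginart et al.~\cite{GGVZ19}. The adaptive model, the theorem, and the strategy of comparing the true seeds with fresh ones are due to Gupta et al.~\cite{GJNRSW21}. Hassidim et al.~\cite{HKMMS20} had earlier used privacy of internal randomness for streaming algorithms. Chourasia and Shah~\cite{CS23} give a reduction under a different hypothesis, privacy in the data records, and for a different notion of deletion.

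Dwork et al.~\cite{DFHPRR15} introduced max-information to adaptive data analysis and bounded it for $\delta=0$ by applying McDiarmid's inequality to a log-likelihood. When $\delta>0$, the log-likelihood no longer has bounded differences. Rogers et al.~\cite{RRST16}, the closest antecedent of our lemma, split the log-likelihood ratio into $m$ terms, pass to conditional and pointwise forms of indistinguishability, construct good events on which the terms are bounded, estimate conditional means on those events, and apply Azuma's inequality. We need none of this, because we work with bounded test functions throughout.

Dependence on $\delta$ through $m\delta$ has appeared before. Ghazi et al.~\cite[Lemma 14]{GKKMMZ23} obtain it for a related notion of generalization, when $\epsilon\sqrt{m\log(1/\delta)}$ is small, by developing a robust version of McDiarmid's inequality. Steinke, Nasr and Jagielski~\cite{SNJ23} obtain it for the task of guessing independent input bits. Lampert, Cairney-Leeming and Zakerinia~\cite[Theorem 1]{LCZ26} give an explicit max-information bound for all $\epsilon$, with a better leading constant than ours, and show that an additive error of $m\delta$ is necessary. (We compare only with the statement of their theorem, not with its proof.) Our contribution is the argument, and we claim no priority for the rates.

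Several ingredients of that argument are standard. Exchanging a coordinate with a fresh copy is the usual route from stability to generalization~\cite{BE02}, and Bassily et al.~\cite{BNSSSU16} telescope over such exchanges for low-sensitivity queries. Comparing the means of a signed function through its positive and negative parts is also familiar; see, for example,~\cite{FS17}. For $\delta=0$, our inequality has the form of probability preservation for R\'enyi divergence of order two~\cite{Mir17}, although for $\delta>0$ that divergence may be infinite. Collecting many violations into one event is a device used in~\cite{JLNRSS20,BGHILPSS23}. What we believe to be new is the capped root-mean-square recursion~\eqref{eq:rec}, which makes the exchange argument work for an arbitrary event.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{GJNRSW21}. An \emph{update} adds or deletes one data point, and $D\circ u$ is the dataset obtained from $D$ by applying an update, or a sequence of updates, $u$. A learning algorithm $\cA$ maps the initial dataset $D^0$ to a collection of models $\theta^0\in\Theta^*$ and saves a state $s^0$. In round $t\ge1$, the unlearning algorithm receives an update $u^t$, computes $\theta^t=\cR_\cA(D^{t-1},u^t,s^{t-1})$, and saves a state $s^t$. The dataset becomes $D^t=D^{t-1}\circ u^t$. At the end of each round $t\ge0$, an object $\psi^t=f^t_{\mathrm{publish}}(\theta^t)$ is made public. We write $u^{\le t}=(u^1,\dots,u^t)$. All spaces are standard Borel, and all maps and events are measurable.

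\begin{definition}[Update Requester \cite{GJNRSW21}]
An update requester is a possibly randomized rule that chooses each $u^t$ from the history $(\psi^0,u^1,\psi^1,\dots,u^{t-1},\psi^{t-1})$. It is nonadaptive if it ignores the published objects.
\end{definition}

\begin{definition}[$(\alpha,\beta,\gamma)$-unlearning \cite{GJNRSW21}]\label{def:unlearning}
$\cR_\cA$ is an $(\alpha,\beta,\gamma)$-unlearning algorithm for $\cA$ if, for every $D^0$, every requester and every $t\ge1$, with probability at least $1-\gamma$ the sequence $u^{\le t}$ takes a value $u$ such that
\[
\forall E\subseteq\Theta^*:\qquad
\Pr[\theta^t\in E\mid u^{\le t}=u]\le e^{\alpha}\Pr[\cA(D^0\circ u)\in E]+\beta .
\]
It is a nonadaptive $(\alpha,\beta,\gamma)$-unlearning algorithm if this holds for every nonadaptive requester.
\end{definition}

\subsection{Differential Privacy and Fresh Seeds}

\begin{definition}[Differential Privacy \cite{DMNS06,DKMMN06}]
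A randomized algorithm $M:\cX^m\to\cO$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(x)\in O]\le e^\epsilon\Pr[M(y)\in O]+\delta$ for all events $O$ and all $x,y$ that differ in at most one coordinate.
\end{definition}

For $f:\cO\to[0,1]$, taking $O=\{f>z\}$ and integrating over $z\in[0,1]$ gives
\begin{equation}\label{eq:dp}
\E f(M(x))\le e^\epsilon\,\E f(M(y))+\delta .
\end{equation}
The following lemma takes the place of the max-information theorem. We derive it from~\eqref{eq:dp} in Appendix~\ref{app:proof}.

\begin{restatable}[Fresh Seeds]{lemma}{lemMain}\label{lem:main}
Let $M:\cX^m\to\cO$ be $(\epsilon,\delta)$-differentially private, with $\epsilon,\delta\ge0$. Let $r\sim\cP^m$ and $U=M(r)$, and let $r'\sim\cP^m$ be independent of $(r,U)$. Then for every event $S\subseteq\cX^m\times\cO$,
\[
\Pr[(r,U)\in S]\le(\cosh\epsilon)^m\sqrt{\Pr[(r',U)\in S]}+2m\delta .
\]
\end{restatable}

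\section{A Direct Reduction from Adaptive to Nonadaptive Requesters}

As in \cite[Section 3]{GJNRSW21}, all the randomness of $\cA$ and $\cR_\cA$ is a vector of seeds $r\sim\cP^m$, drawn before training. Thus $\theta^t$ is a deterministic function of $D^0$, $r$ and $u^{\le t}$. The publishing functions and the requester may use independent coins of their own. The publishing functions up to round $t$ are \emph{$(\epsilon,\delta)$-differentially private in $r$} if, for every $D^0$ and every requester, the randomized map $r\mapsto(\psi^0,\dots,\psi^t)$ is $(\epsilon,\delta)$-differentially private.

\begin{restatable}[The General Theorem, with Explicit Constants]{theorem}{thmMain}\label{thm:main}
Let $\epsilon,\delta\ge0$. Suppose that $\cR_\cA$ is a nonadaptive $(\alpha,\beta,\gamma)$-unlearning algorithm for $\cA$, and that for every $t$ the publishing functions up to round $t$ are $(\epsilon,\delta)$-differentially private in $r\sim\cP^m$. Then $\cR_\cA$ is an $(\alpha',\beta',\gamma')$-unlearning algorithm for $\cA$, where
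\[
\alpha'=\alpha+\epsilon',\qquad \beta'=\beta e^{\epsilon'}+\sqrt{\delta'},\qquad \gamma'=\gamma+\sqrt{\delta'},
\]
with $\epsilon'=2\epsilon^2m$ and $\delta'=e^{-\epsilon^2m}+2m\delta$.
\end{restatable}

We describe the idea here and give the proof in the appendix. Given the update sequence $U$ and the first $i$ seeds, we form a cautious estimate $g_i$ of the chance of an event $S$, starting from the indicator of $S$ at $i=m$. If $U$ were independent of the seeds, we could obtain $g_{i-1}$ by averaging $g_i$ over the $i$th seed.

Suppose this average is $\mu$ and the standard deviation is $v$. Privacy lets the dependence on $U$ move the average by about $\epsilon v$. To pay for this, we use the root mean square in place of the average, which adds about $v^2/(2\mu)$, and we multiply by $\cosh\epsilon$, which adds about $\epsilon^2\mu/2$. These two amounts sum to at least $\epsilon v$, by completing the square. We also cap the estimate at $1$, so that $\delta$ enters each step only additively. Root mean squares compose, so after $m$ steps we are left with the square root of the probability of $S$ under fresh seeds. That is a probability which the nonadaptive guarantee controls.

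\section{Distributed Algorithms}

The main application in~\cite{GJNRSW21} is a variant of the SISA method of Bourtoule et al.~\cite{BCCJTZLP21}. It samples $k$ shards independently, trains a model on each, and retrains only the shards that an update touches. Each shard has its own seed, so $m=k$. Gupta et al.\ show that this is a nonadaptive $(0,0,0)$-unlearning algorithm. The following special case of Theorem~\ref{thm:main} is therefore an explicit form of their Theorem 4.1.

\begin{corollary}[Unlearning Guarantees]
Consider a nonadaptive $(0,0,0)$-unlearning algorithm with seeds $r\sim\cP^k$. If its publishing functions up to every round are $(\epsilon,\delta)$-differentially private in $r$, then it is an $(\alpha,\beta,\gamma)$-unlearning algorithm with
\[
\alpha=2\epsilon^2k,\qquad \beta=\gamma=\sqrt{e^{-\epsilon^2k}+2k\delta}.
\]
\end{corollary}

\section{Conclusion and Discussion}

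The reduction from adaptive to nonadaptive unlearning allows a multiplicative loss of $e^{O(\epsilon^2m)}$ in return for an additive error of $e^{-\epsilon^2m}$. A second-moment estimate is enough for this trade, and it can be carried out on bounded test functions, where approximate privacy is as easy to use as pure privacy. Lemma~\ref{lem:main} does not replace the max-information bounds at every other scale. In particular, it does not recover the dependence $\epsilon\sqrt{m\log(1/\eta)}$ on a freely chosen error $\eta$ that appears in~\cite{DFHPRR15,LCZ26}. The unlearning theorem does not require that dependence.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We begin with the lemma. For a real number $z$, write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

\lemMain*

\begin{proof}
Let $c=\cosh\epsilon$ and $\sigma=\sinh\epsilon$, so that $c\pm\sigma=e^{\pm\epsilon}$ and $c^2-\sigma^2=1$. Define $g_i:\cX^i\times\cO\to[0,1]$ by $g_m=\mathbf 1_S$ and
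\begin{equation}\label{eq:rec}
g_{i-1}(x_{<i},u)=\min\Big\{1,\;c\sqrt{\E_{x_i\sim\cP}\big[g_i(x_{\le i},u)^2\big]}\Big\},\qquad i=m,\dots,1 .
\end{equation}
Squaring and iterating gives $g_0(u)^2\le c^{2m}\Pr[(r',u)\in S]$. Hence, by Cauchy--Schwarz,
\[
\E g_0(U)\le c^m\sqrt{\Pr[(r',U)\in S]},\qquad\text{while}\qquad \E g_m(r,U)=\Pr[(r,U)\in S].
\]
Fix $i$, and put
\[
b=g_{i-1}(r_{<i},U),\qquad \Delta=g_i(r_{<i},r_i,U)-b,\qquad \Delta'=g_i(r_{<i},r_i',U)-b .
\]
It suffices to show that $\E\Delta\le2\delta$, since summing over $i$ then proves the lemma.

\medskip\noindent\emph{Applying privacy.}
Let $\tilde r$ be $r$ with $r_i$ replaced by $r_i'$. Exchanging $r_i$ and $r_i'$ shows that $(r_{<i},r_i',U)$ has the same distribution as $(r_{<i},r_i,M(\tilde r))$. The inputs $r$ and $\tilde r$ differ in at most one coordinate, and the functions $(g_i-g_{i-1})_\pm$ take values in $[0,1]$. So we may apply~\eqref{eq:dp} for fixed $r,r'$, once in each direction, and average:
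\[
\E\Delta_+\le e^\epsilon\,\E\Delta'_++\delta,\qquad \E\Delta'_-\le e^{\epsilon}\,\E\Delta_-+\delta .
\]
Since $\Delta=\Delta_+-\Delta_-$, it follows that
\begin{equation}\label{eq:step}
\E\Delta\le\E\big[e^\epsilon\Delta'_+-e^{-\epsilon}\Delta'_-\big]+2\delta=\E\big[c\Delta'+\sigma|\Delta'|\big]+2\delta .
\end{equation}

\noindent\emph{Completing the square.}
Condition on $(r,U)$. This fixes $b$ and leaves $r_i'\sim\cP$. If $b=1$, then $\Delta'\le0$. If $b=0$, then~\eqref{eq:rec} forces $\Delta'=0$ almost surely. In both cases $c\Delta'+\sigma|\Delta'|\le0$, because $\sigma\le c$. If $0<b<1$, then~\eqref{eq:rec} says that $c^2\,\E_{r_i'}[(b+\Delta')^2]=b^2$, so the right side of the identity
\[
2cb\,\big(c\Delta'+\sigma|\Delta'|\big)=c^2(b+\Delta')^2-b^2-\big(c|\Delta'|-\sigma b\big)^2
\]
has nonpositive mean. In every case $\E_{r_i'}[c\Delta'+\sigma|\Delta'|]\le0$, and~\eqref{eq:step} gives $\E\Delta\le2\delta$.
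\end{proof}

\thmMain*

\begin{proof}
Assume $\gamma<1$, as otherwise there is nothing to prove. Fix $D^0$, a requester and a round $t\ge1$. Let $U=u^{\le t}$, and write $\theta^t=h(r,U)$, where $h$ is deterministic and does not depend on the requester.

A requester that always submits the same sequence $u$ is nonadaptive. It produces $u$ with probability $1>\gamma$, so the inequality of Definition~\ref{def:unlearning} must hold at $u$. Thus, for fresh seeds $r'\sim\cP^m$ and all $u$ and $E$,
\begin{equation}\label{eq:nonadaptive}
\Pr[h(r',u)\in E]\le e^\alpha\Pr[\cA(D^0\circ u)\in E]+\beta .
\end{equation}
Call $u$ \emph{bad} if the desired guarantee fails at $u$, that is, if some event $E_u$ satisfies
\begin{equation}\label{eq:bad}
\Pr[h(r,U)\in E_u\mid U=u]>e^{\epsilon'}\Big(e^\alpha\Pr[\cA(D^0\circ u)\in E_u]+\beta\Big)+\sqrt{\delta'} .
\end{equation}
Let $S=\{(x,u):u\text{ is bad and }h(x,u)\in E_u\}$ and $q=\Pr[(r',U)\in S]$. Substituting~\eqref{eq:nonadaptive} into~\eqref{eq:bad} and integrating over the bad values of $U$ gives
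\begin{equation}\label{eq:lower}
\Pr[(r,U)\in S]\ge e^{\epsilon'}q+\sqrt{\delta'}\,\Pr[U\text{ is bad}].
\end{equation}

On the other hand, the map $r\mapsto U$ is $(\epsilon,\delta)$-differentially private. Indeed, once the requester's coins are fixed, every event about $U$ is an event about $(\psi^0,\dots,\psi^{t-1})$, and averaging over those coins preserves the privacy inequality. Lemma~\ref{lem:main}, together with $\cosh\epsilon\le e^{\epsilon^2/2}$ and $\sqrt{yz}\le y+z$ for $y,z\ge0$, therefore gives
\begin{equation}\label{eq:upper}
\Pr[(r,U)\in S]\le\sqrt{\big(e^{2\epsilon^2m}q\big)\,e^{-\epsilon^2m}}+2m\delta\le e^{\epsilon'}q+\delta' .
\end{equation}
Comparing~\eqref{eq:lower} and~\eqref{eq:upper}, we conclude that $\Pr[U\text{ is bad}]\le\sqrt{\delta'}\le\gamma'$.
\end{proof}

\begin{remark}[Measurability]
If there are uncountably many update sequences, choose the events $E_u$ as follows. Fix a regular conditional distribution of $\theta^t$ given $U$, and enumerate a countable algebra that generates the events of $\Theta^*$. For each $u$, the events that do not satisfy~\eqref{eq:bad} are closed under monotone limits. By the monotone class theorem, if any event satisfies~\eqref{eq:bad}, then some member of the algebra does. Taking $E_u$ to be the first such member makes both $S$ and the set of bad sequences measurable.
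\end{remark}

\end{document}
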